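\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}
\begin{frontmatter}
\title{The Number of Communities Needed to Approximate the Fr\'echet Mean of Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferguson and Meyer proposed to approximate the Fr\'echet mean of a sample of sparse graphs, for the $\ell_2$ distance between the $c$ largest adjacency eigenvalues, by the Fr\'echet mean of a stochastic block model. We determine how many communities this requires. If the sample mean of the $c$-th eigenvalue is at least an integer $\tau\ge3$, then in the limit of large graphs
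$(c-1)\frac{\tau-1}{\tau-2}\log_2\log_2(1/\eps)+O_c(1)$
communities give accuracy $\eps$. The construction is explicit, rests on no conjecture, and allows eigenvalues that are bounded, clustered or repeated. Conversely, for $c\ge3$ there are samples for which every stochastic block model needs $(c-1-o(1))\log_2\log_2(1/\eps)$ communities. The order of growth is therefore optimal, the constant is optimal as $\tau\to\infty$, and no fixed number of communities works for all $\eps$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A sample of graphs has no algebraic average, but once a distance is chosen it has a Fr\'echet mean \cite{frechet48}: a graph that minimizes the sum of the squared distances to the sample. Ferguson and Meyer \cite{FM21} use the distance $d_{A_c}$ between the $c$ largest adjacency eigenvalues. Their main theorem, which is conditional on a conjecture, asserts that the empirical Fr\'echet mean of large sparse graphs is within any $\eps$ of the Fr\'echet mean of a stochastic block model. The eigenvalues are not normalized, so $\eps$ is an additive error on quantities that may grow with the graph.

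The content of such a statement lies in the number of communities, since every graph on $n$ vertices is a block model with $n$ of them. We prove an unconditional and non-asymptotic approximation theorem with $O_c(\log\log(1/\eps))$ communities, and we show that this number cannot be reduced. Apart from sparsity, we assume only that the sample mean of the $c$-th eigenvalue is at least $3$.

The difficulty comes from eigenvalues that are close together, and the argument has two parts. (1) A community of size $m$ can be used to move one eigenvalue by an amount proportional to about $1/m$. Choosing the sizes greedily, as for Egyptian fractions, squares the error at each step. (2) A block model whose second and third expected eigenvalues nearly coincide has an almost deterministic second eigenvalue. Randomness is then of no help, and integrality shows that each squaring of the error costs $c-1$ communities.

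Section~\ref{sec:art} reviews earlier work. Sections~\ref{sec:not} and~\ref{sec:FM} give the definitions, and Section~\ref{sec:main} states the results. Section~\ref{sec:param} constructs the model, and Section~\ref{sec:reg} applies it to regression. The longer proofs are in the appendices.

\section{State of the Art}\label{sec:art}

In \cite{FM21} the number of communities is bounded by a large constant, and all pairs of communities share one edge probability $q$. The main theorem there has no rate, and it assumes that the Fr\'echet mean of sparse graphs is sparse. The number of edges of the mean is studied in \cite{FM21b}, for the Hamming distance and for the full spectrum.

The sequel \cite{FM22} allows an arbitrary matrix of edge probabilities, as we do. Its Theorem~1 asserts that $c$ communities give any accuracy $\eps$, for graphs of density $n^{-2/3}\ll\rho\ll1$ whose $c$ largest eigenvalues are nonnegative and distinct. Our lower bound shows that this assertion cannot hold without further hypotheses. The same goes for the theorem of \cite{FM21} if its bound on the number of communities does not depend on $\eps$. The strategy of matching the expected spectrum of the model to the mean spectrum of the sample comes from these papers.

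A second line of work concerns limit points of graph eigenvalues. Shearer \cite{shearer89} showed with greedily built caterpillars that spectral radii are dense in $[\sqrt{2+\sqrt5},\infty)$. Hoffman \cite{hoffman77} controlled the least eigenvalue by attaching large cliques, and Jiang and Polyanskii \cite{JP} completed the description of its limit points. Alon and Wei \cite{AW} and Dong and McKenzie \cite{DM} prescribe the top eigenvalues of regular graphs by implanting small graphs in a large one. These results do not bound the number of communities. For dense graphs, Lu \cite{Lu} realizes locally Pareto-maximal tuples of graphon eigenvalues on boundedly many parts, which gives an additive error $O(1)$ on our scale.

Our construction borrows Shearer's greedy recursion along a path, Hoffman's cliques, and the idea of implanting. It combines them with the greedy expansion into unit fractions \cite{sylvester80}. The last step of our lower bound is a matrix analogue of the classical fact that a sum of $k$ unit fractions cannot fall short of $1$ by less than a doubly exponentially small amount \cite{curtiss22}. We know of no earlier lower bound on the number of communities in this problem.

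\section{Notation}\label{sec:not}

Let $\cG$ be the set of simple graphs on $\{1,\dots,n\}$. A graph $G$ has adjacency matrix $A(G)$, eigenvalues $\lambda_1(G)\ge\dots\ge\lambda_n(G)$, $e(G)$ edges, and density $\rho(G)=e(G)/\binom n2$. For a symmetric matrix $X$, $\lambda_i(X)$ is its $i$-th largest eigenvalue and $n_+(X)$ is its number of positive eigenvalues. We write $\one$ for the all-ones vector, $J=\one\one^T$, $\preceq$ for the semidefinite order, and $\|\cdot\|$ for the Euclidean and operator norms.

\begin{definition}[Truncated adjacency spectral pseudometric]
For $c\le n$, put $\sigma_c(G)=(\lambda_1(G),\dots,\lambda_c(G))$ and $d_{A_c}(G,G')=\|\sigma_c(G)-\sigma_c(G')\|$.
\end{definition}

\subsection{Stochastic Block Models}

\begin{definition}[Stochastic block model]
A stochastic block model is given by a partition of the vertices into communities $V_i$ of sizes $n_i\ge1$, and a symmetric matrix $(p_{ij})$ with entries in $[0,1]$. Distinct vertices $u\in V_i$ and $v\in V_j$ are adjacent with probability $p_{ij}$, independently over pairs. We denote by $\cM_K$ the set of laws of such models with at most $K$ communities.
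\end{definition}

The models of \cite{FM21} are those with $p_{ij}=q$ for all $i\ne j$.

\begin{definition}[Types]
A graph has at most $K$ types if it is produced by a model with at most $K$ communities and all $p_{ij}\in\{0,1\}$.
\end{definition}

The number of types is preserved by complementation and is subadditive under disjoint unions.

\section{The Fr\'echet Mean and Empirical Fr\'echet Mean}\label{sec:FM}

\begin{definition}[Fr\'echet mean]
Let $G_\mu$ be a random graph with law $\mu$. The set $\F(\mu)$ of Fr\'echet means of $\mu$ consists of the minimizers over $G\in\cG$ of $\E\,d_{A_c}^2(G,G_\mu)$. An empirical Fr\'echet mean $G_N^*$ of $G_1,\dots,G_N$ is a Fr\'echet mean of their empirical measure.
\end{definition}

Uniqueness is not assumed. Put $\bl(\mu)=\E\,\sigma_c(G_\mu)$. The function being minimized differs from $\|\sigma_c(G)-\bl(\mu)\|^2$ by a constant, so
\begin{equation}\label{eq:near}
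G\in\F(\mu)\iff\|\sigma_c(G)-\bl(\mu)\|\le\|\sigma_c(H)-\bl(\mu)\|\quad\text{for all }H\in\cG .
\end{equation}
For a sample we write $\bar\bl=\frac1N\sum_i\sigma_c(G_i)$ and $\bar\rho=\frac1N\sum_i\rho(G_i)$. From $\lambda_1(G)\ge2e(G)/n$, $\sum_i\lambda_i(G)^2=2e(G)$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dens}
\bar\lambda_1\ge(n-1)\bar\rho,\qquad \bar\lambda_1+\dots+\bar\lambda_c\le n\sqrt{c\bar\rho}.
\end{equation}

\section{Main Results}\label{sec:main}

Throughout, $c\ge1$ and $\tau\ge3$ are integers and $0<\eps\le1$. We consider non-increasing vectors $\bt\in\R^c$ that satisfy
\begin{equation}\label{eq:hyp}
\theta_c\ge\tau,\qquad \theta_1\ge(24c/\eps)^{11},\qquad \theta_1+\dots+\theta_c\le n-3c,
\end{equation}
and we put
\[
K_0=\left\lfloor(c-1)\,\frac{\tau-1}{\tau-2}\,\log_2\log_2\frac{8\sqrt c}{\eps}\right\rfloor+7c .
\]

\begin{theorem}[Approximation of the empirical Fr\'echet mean]\label{thm:upper}
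Let $G_1,\dots,G_N\in\cG$ be a sample whose mean spectrum $\bar\bl$ satisfies \eqref{eq:hyp}. There is $\mu\in\cM_{K_0}$ such that
\begin{equation}\label{eq:goal}
d_{A_c}(G_N^*,G)<\eps\quad\text{for every empirical Fr\'echet mean $G_N^*$ and every $G\in\F(\mu)$.}
\end{equation}
Moreover $\|\sigma_c(G_N^*)-\bar\bl\|\le\eps/4$.
\end{theorem}

\begin{proof}
Let $H$ be the graph given by Theorem~\ref{thm:inverse} below for $\bt=\bar\bl$, and let $\mu$ be the point mass at $H$. By \eqref{eq:near}, $\|\sigma_c(G_N^*)-\bar\bl\|\le\|\sigma_c(H)-\bar\bl\|\le\eps/4$. Every $G\in\F(\mu)$ has $\sigma_c(G)=\sigma_c(H)$, so $d_{A_c}(G_N^*,G)\le\eps/2$.
\end{proof}

By \eqref{eq:dens}, the last two conditions in \eqref{eq:hyp} hold for large $n$ whenever $c$ and $\eps$ are fixed, $n\bar\rho\to\infty$ and $\limsup\bar\rho<1/c$. This includes the whole range $\ln^3(n)/n\le\bar\rho\ll1$. Nothing is assumed about the density of $G_N^*$ or about the gaps between eigenvalues, and $c$ and $\eps$ may depend on $n$.

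\begin{remark}
One may require $0<p_{ij}<1$. Indeed $\bl(\mu)$ is continuous in $(p_{ij})$ and $\sigma_c(\cG)$ is finite, so by \eqref{eq:near} a small perturbation of the above model leaves $\F(\mu)$ unchanged.
\end{remark}

\begin{theorem}[Graphs with few types and prescribed eigenvalues]\label{thm:inverse}
If $\bt$ satisfies \eqref{eq:hyp}, there is $H\in\cG$ with at most $K_0$ types and at most $\sum_i(\theta_i+3)$ non-isolated vertices such that $\|\sigma_c(H)-\bt\|\le\eps/4$.
\end{theorem}

\begin{proof}
The graph is described in Section~\ref{sec:param} and analysed in \ref{app:upper}.
\end{proof}

One might expect the continuous parameters $p_{ij}$ to allow far fewer communities. In the worst case they do not.

\begin{theorem}[Lower bound for all stochastic block models]\label{thm:lower}
Let $c\ge3$. There are $C,\eps_0>0$, depending only on $c$ and $\tau$, with the following property. Fix $\eps\le\eps_0$ and a sequence $\rho_n\to0$ with $n\rho_n\to\infty$. For all large $n$ there is $G\in\cG$, with $\rho_n\le\rho(G)\le2\rho_n$ and $\lambda_1(G)>\dots>\lambda_c(G)\ge\tau$, such that if $\mu\in\cM_K$ and $d_{A_c}(G,G')\le\eps$ for some $G'\in\F(\mu)$, then
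\[
K\ge(c-1)\log_2\log_2(1/\eps)-C\ln\ln\ln(1/\eps).
\]
\end{theorem}

\begin{proof}
See \ref{app:lower}, which combines the three appendices before it.
\end{proof}

The graph $G$ is an empirical Fr\'echet mean of any sample made of copies of $G$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the following.

\begin{corollary}[The optimal number of communities]
Let $c\ge3$. Let $K^*(\eps)$ be the least $K$ such that, for all large $n$, every sample with $\ln^3(n)/n\le\bar\rho\le1/(2c)$ and $\bar\lambda_c\ge\tau$ admits $\mu\in\cM_K$ satisfying \eqref{eq:goal}. Then
\[
c-1\le\liminf_{\eps\to0}\frac{K^*(\eps)}{\log_2\log_2(1/\eps)}\le\limsup_{\eps\to0}\frac{K^*(\eps)}{\log_2\log_2(1/\eps)}\le(c-1)\Big(1+\frac1{\tau-2}\Big).
\]
\end{corollary}

\begin{remark}
In \cite{FM22}, $\F(\mu)$ is replaced by the empirical mean of a growing sample from $\mu$. Since $\cG$ is finite, these empirical means eventually lie in $\F(\mu)$ almost surely, by the law of large numbers. Theorem~\ref{thm:lower} thus applies to that formulation too.
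\end{remark}

The obstruction involves bounded eigenvalues. When all $c$ eigenvalues are large, the narrower family of \cite{FM21} suffices, again with no condition on the gaps.

\begin{theorem}[Large eigenvalues]\label{thm:large}
Suppose that $\bar\lambda_c\ge\max(100,2\ln n)$ and $\sum_{i\le c}\bar\lambda_i\le n-3c$. There is $\mu\in\cM_{c+1}$ with $p_{ij}=0$ for $i\ne j$ such that $d_{A_c}(G_N^*,G)\le20\sqrt{c/\bar\lambda_c}$ for every $G_N^*$ and every $G\in\F(\mu)$.
\end{theorem}

\begin{proof}
See \ref{app:large}.
\end{proof}

\section{Identifying the Model of Theorem~\ref{thm:upper}}\label{sec:param}

Put
\[
\delta=\frac{\eps}{8\sqrt c}\le\frac18,\qquad h=\tau-2,\qquad k=\lceil\log_2\log_2(1/\delta)\rceil,\qquad \ell=\lceil k/h\rceil .
\]
For a graph $F$ let $B(F)=-I-A(F)$ and $\beta_j(F)=\lambda_j(B(F))$. The complement of $F$ has adjacency matrix $B(F)+J$. We first place the small targets among the $\beta_j(F)$, and then pass to the complement of a much larger graph.

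\subsection{Tuners}

A \emph{tuner} consists of a path $v_0\dots v_\ell$, of $r\ge0$ leaves attached to $v_0$, and of $k+3$ disjoint cliques of sizes $m_1,\dots,m_{k+3}\ge0$. Every vertex of clique number $s$ is joined to $v_{j(s)}$, where $j(1)=j(2)=j(3)=0$ and $j(3+s)=\lceil s/h\rceil$ for $1\le s\le k$. For $x\ge\tau-1$ and $z\in[0,1]^{k+3}$ define $y_\ell,\dots,y_0$ by
\begin{equation}\label{eq:pivot}
y_j=x+1-\sum_{s:\,j(s)=j}(1-z_s)-\frac{r\,1_{\{j=0\}}}{x+1}-\frac1{y_{j+1}},
\end{equation}
where the last term is omitted for $j=\ell$.

\begin{algo}[Tuner for a target $\theta\ge\tau$]\label{alg:tuner}\leavevmode
\begin{enumerate}
\item Set $x=\theta$ and $z=0$. Let $r$ be the least nonnegative integer for which $y_0\le0$.
\item For $s=1,\dots,k+3$ in turn, let $z^*$ be the value of $z_s$ at which $y_0=0$. Set $m_s=\lceil\theta/z^*-\theta\rceil$, with $m_s=\infty$ if $z^*=0$, and set $z_s=\theta/(\theta+m_s)$.
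\item Replace each $m_s$ by $\min(m_s,\lceil2\theta/\delta^2\rceil)$.
\end{enumerate}
\end{algo}

\subsection{Hosts}

Let $F$ have $S\ge0$ vertices and let $\theta\ge\max(100,S^2)$. Put
\[
\Psi(x)=\one^T(xI-B(F))^{-1}\one,\qquad \xi=(\theta+1)(1-\Psi(\theta)),\qquad g(b)=\frac{b(b-1)}{\theta+b},
\]
with $\Psi=0$ if $S=0$. Let $b\ge1$ be the largest integer with $g(b)\le\lceil\xi\rceil-\xi$, and let $a=\lceil\xi\rceil-b$. The \emph{host} $H(F,\theta)$ is the complement of the disjoint union of $F$, a clique of size $b$, and $a$ isolated vertices.

\subsection{The graph}\label{sec:assembly}

Call an index $i\ge2$ small if $\theta_i\le16/\delta^2$, and large otherwise. Let $F$ be the disjoint union of the tuners for the $\theta_i$ with $i$ small. The graph $H$ of Theorem~\ref{thm:inverse} is the disjoint union of $H(F,\theta_1)$, the graphs $H(\emptyset,\theta_i)$ with $i$ large, and enough isolated vertices to reach $n$.

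\section{Application to Regression}\label{sec:reg}

Fr\'echet regression \cite{PM19} predicts a minimizer $\hat m$ of $\sum_iw_id_{A_c}^2(G,G_i)$, where the weights sum to one and may be negative. The vector $\bl^w=\sum_iw_i\sigma_c(G_i)$ need not be non-increasing. Let $\bt$ be its projection onto the convex cone of non-increasing vectors, and let $\Delta=\|\bl^w-\bt\|$. Whenever $\Delta>0$, the vector $\bt$ has two equal coordinates, so repeated targets arise naturally here.

\begin{corollary}
If $\bt$ satisfies \eqref{eq:hyp}, there is $\mu\in\cM_{K_0}$ with $d_{A_c}(\hat m,G)\le\eps/2+\sqrt{\eps\Delta/2}$ for all $G\in\F(\mu)$.
\end{corollary}

\begin{proof}
Let $\mu$ be the point mass at the graph $H$ of Theorem~\ref{thm:inverse}. The projection inequality and the minimality of $\hat m$ give
\[
\|\sigma_c(\hat m)-\bt\|^2+\Delta^2\le\|\sigma_c(\hat m)-\bl^w\|^2\le\|\sigma_c(H)-\bl^w\|^2\le(\Delta+\eps/4)^2 .
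\]
Hence $\|\sigma_c(\hat m)-\bt\|\le\eps/4+\sqrt{\eps\Delta/2}$, and the triangle inequality concludes.
\end{proof}

\section{Conclusion}

For $c\ge3$ and sparse samples with $\bar\lambda_c\ge3$, the number of communities needed for accuracy $\eps$ is of order $\log\log(1/\eps)$, and the leading constant tends to $c-1$ as the lower bound on $\bar\lambda_c$ grows. The optimal models use a full matrix of probabilities and communities of very different sizes. We do not treat dense samples that violate the last condition in \eqref{eq:hyp}, nor samples with $\bar\lambda_c<3$. The exact leading constant for fixed $\tau$ also remains open.

\appendix

\section{Classic Results}

We use the Courant--Fischer theorem, interlacing, Schur complements, and Weyl's inequality $\lambda_{i+s-1}(X+Y)\le\lambda_i(X)+\lambda_s(Y)$ without further reference \cite{HJ}. We also use that sorting two vectors does not increase their $\ell_2$ or $\ell_\infty$ distance.

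\begin{theorem}[Efron--Stein inequality, {\cite[Theorem 3.1]{BLM}}]\label{thm:ES}
Let $f$ be a bounded function of independent variables $X_1,\dots,X_m$. If $f_i$ is a bounded function of $(X_j)_{j\ne i}$, then $\var f\le\sum_i\E(f-f_i)^2$. If $f^{(i)}$ is obtained from $f$ by resampling $X_i$ independently, then $\var f\le\sum_i\E(f-f^{(i)})_+^2$.
\end{theorem}

\begin{theorem}[Alon, Krivelevich and Vu \cite{AKV}]\label{thm:AKV}
Let $X$ be a random symmetric matrix whose entries on and above the diagonal are independent and bounded by $1$ in absolute value. Then $\lambda_s(X)$ deviates from its median by more than $x$ with probability at most $4e^{-x^2/(32s^2)}$.
\end{theorem}

In particular the mean and the median of $\lambda_s(X)$ differ by $O(s)$.

\section{Few types suffice}\label{app:upper}

\begin{lemma}\label{lem:tuner}
Let $\tau\le\theta\le16/\delta^2$. Algorithm~\ref{alg:tuner} is well defined. Its output $F$ has at most $k+\ell+5$ types and at most $100/\delta^5$ vertices, and
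\[
|\beta_1(F)-\theta|\le\delta,\qquad\beta_2(F)\le\tau-1 .
\]
\end{lemma}

\begin{proof}
\emph{The recursion.} Each $v_j$ with $j\ge1$ carries at most $h$ cliques, and $x+1-h\ge2$ for $x\ge\tau-1$. By downward induction,
\begin{equation}\label{eq:ybound}
1\le y_j\le x+1\qquad(1\le j\le\ell).
\end{equation}
Consider $xI-B(F)=(x+1)I+A(F)$. A clique of size $m$ gives the positive definite block $xI+J$. Eliminating it subtracts $\one^T(xI+J)^{-1}\one=1-x/(x+m)$ from the diagonal entry of its path vertex. Eliminating the leaves subtracts $r/(x+1)$ at $v_0$. If we then eliminate $v_\ell,\dots,v_1$, the pivots are the $y_j$ of \eqref{eq:pivot} with $z_s=x/(x+m_s)$.

Let $B'$ be $B(F)$ with the row and column of $v_0$ deleted. By \eqref{eq:ybound}, $xI-B'$ is positive definite for $x\ge\tau-1$. Interlacing gives $\beta_2(F)\le\tau-1$. The last pivot has the form $y_0=x+1-w^T(xI-B')^{-1}w$ for a fixed vector $w$, so as a function of $x$ it has derivative at least $1$ on $[\tau-1,\infty)$. If $|y_0|\le\delta$ at $x=\theta$, it therefore vanishes within $\delta$ of $\theta$, and this zero is $\beta_1(F)$.

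\emph{The greedy steps.} Fix $x=\theta$, put $\Theta=\theta+1\ge4$, and regard $z$ as free. By \eqref{eq:pivot} and \eqref{eq:ybound},
\begin{equation}\label{eq:sens}
\frac{\partial y_0}{\partial z_s}=\prod_{i=1}^{j(s)}y_i^{-2}\in[\Theta^{-2j(s)},1].
\end{equation}
Let $e_s$ be the value of $-y_0$ once $z_1,\dots,z_s$ have been chosen. For $r=0$ and $z=0$ we have $y_0=\Theta-3-1/y_1\in[0,\Theta-3]$. Hence $r\le\Theta^2$ and $0\le e_0\le1/\Theta$.

Suppose that $0\le e_{s-1}\Theta^{2j(s)}\le1$. By \eqref{eq:sens}, $z^*$ exists, is unique, and lies in $[0,e_{s-1}\Theta^{2j(s)}]$. If $z^*>0$, the choice of $m_s$ gives $0\le1/z_s-1/z^*\le1/\theta$. So in all cases $0\le z^*-z_s\le(z^*)^2/\theta$, and \eqref{eq:sens} yields
\[
0\le e_s\le e_{s-1}^2\Theta^{4j(s)}/\theta .
\]
The first three steps give $e_3\le\theta^{-7}\Theta^{-8}\le\Theta^{-9}$. Since $j(3+s)\le s$, induction gives
\[
e_{3+s}\le\Theta^{-(2^s+4s+8)}\qquad(0\le s\le k),
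\]
and this bound also verifies the supposition at the next step. Thus $e_{k+3}\le4^{-2^k}\le\delta^2\le\delta/2$.

\emph{Truncation and size.} We have $k+3\le1/\delta$. Step 3 changes each $z_s$ by at most $\delta^2/2$, hence $y_0$ by at most $\delta/2$. So $|y_0|\le\delta$, as required. The types are the $\ell+1$ path vertices, the set of leaves and the $k+3$ cliques. The number of vertices is at most $1/\delta+\Theta^2+3\theta/\delta^3\le100/\delta^5$.
\end{proof}

\begin{lemma}\label{lem:host}
Let $F$ have $S$ vertices, and let $\theta\ge\max(100,S^2)$. The graph $H=H(F,\theta)$ is well defined, has at most $\theta+3$ vertices, and satisfies
\[
\theta\le\lambda_1(H)\le\theta+\frac4{\sqrt\theta},\qquad
\beta_j(F)-\frac{4S^2}{\theta}\le\lambda_{j+1}(H)\le\max(\beta_j(F),0)\quad(1\le j\le S).
\]
Its remaining eigenvalues are nonpositive.
\end{lemma}

\begin{proof}
The spectrum of $B(F)$ lies in $[-S,S-1]$. So for $x>S$ the function $\Psi$ is non-increasing and $S/(x+S)\le\Psi(x)\le S/(x-S)$. It follows that
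\[
\theta+1-1.2\sqrt\theta\le\xi\le\theta+1-S+g(S)\le\theta+2-S .
\]
From $g(b)<1$ we get $b<1+\sqrt{\theta+1}\le1.2\sqrt\theta$. Hence $a\ge\theta+1-2.4\sqrt\theta\ge\frac34(\theta+2)$, and $H$ has $S+\lceil\xi\rceil\le\theta+3$ vertices.

We have $A(H)=B+J$ with $B=B(F)\oplus(-J_b)\oplus(-I_a)$. Since $J$ has rank one, $\lambda_{j+1}(H)\le\lambda_j(B)$. This gives the upper bounds on all eigenvalues but the first. For $x>S$,
\[
\det(xI-A(H))=\det(xI-B)\,(1-\Phi(x)),\qquad\Phi(x)=\Psi(x)+\frac b{x+b}+\frac a{x+1},
\]
so a solution of $\Phi(x)=1$ in $(S,\infty)$ equals $\lambda_1(H)$. By the choice of $a$ and $b$,
\[
0\le(\theta+1)(\Phi(\theta)-1)=\lceil\xi\rceil-\xi-g(b)\le g(b+1)-g(b)\le\frac{2b}\theta\le\frac{2.4}{\sqrt\theta}.
\]
On the other hand, $(\theta+1)\big(\Phi(\theta)-\Phi(\theta+4/\sqrt\theta)\big)\ge\frac a{\theta+2}\cdot\frac4{\sqrt\theta}\ge\frac3{\sqrt\theta}$. This locates $\lambda_1(H)$.

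For the last bound put $x=\beta_j(F)-2S^2/a$, so that $1+x\le S$. Let $z=y\oplus0\oplus(s/a)\one$, where $y$ lies in the span of the top $j$ eigenvectors of $B(F)$ and $s\in\R$. With $w=\one^Tz$ we have $s^2\le2w^2+2S\|y\|^2$, and so
\[
z^T(A(H)-xI)z\ge\frac{2S^2}a\|y\|^2-\frac{Ss^2}a+w^2\ge\Big(1-\frac{2S}a\Big)w^2\ge0 .
\]
These vectors form a space of dimension $j+1$. Hence $\lambda_{j+1}(H)\ge x\ge\beta_j(F)-4S^2/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Take $F$ and $H$ as in Section~\ref{sec:assembly}. By Lemma~\ref{lem:tuner}, $F$ has $S\le100c/\delta^5$ vertices, so
\[
\theta_1\ge(3\sqrt c/\delta)^{11}\ge\max(4S^2/\delta,\,16/\delta^2).
\]
Lemma~\ref{lem:host} thus applies to every host, with errors at most $\delta$. The hosts use at most $\sum_i(\theta_i+3)\le n$ vertices.

The matrix $B(F)$ has one eigenvalue within $\delta$ of each small target, counted with multiplicity, and its other eigenvalues are at most $\tau-1$. Hence $H$ has $c$ eigenvalues that lie within $2\delta$ of $\theta_1,\dots,\theta_c$ respectively, and all the others are at most $\tau-1<\theta_c-2\delta$. Therefore $\|\sigma_c(H)-\bt\|\le2\delta\sqrt c=\eps/4$.

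Finally $k+\ell\le(1+1/h)\log_2\log_2(1/\delta)+2$, so $H$ has at most $(c-1)(k+\ell+5)+3\le K_0$ types.
\end{proof}

\section{A small expected gap forces the second eigenvalue to concentrate}\label{app:conc}

\begin{lemma}\label{lem:var}
For a random graph on $n\ge3$ vertices with independent edges,
\[
\var\lambda_2\le84\,\E\big[(\lambda_2+2)^3(\lambda_2-\lambda_3)\big]+4n^3\,\PP\big(\lambda_1\le(\lambda_2+2)^2\big).
\]
\end{lemma}

\begin{proof}
For a graph $G$ put $L=\lambda_2+2$, $\gamma=\lambda_2-\lambda_3$ and $d_v=\lambda_2(G)-\lambda_2(G-v)$. Interlacing gives $\lambda_2\ge-1$, $\lambda_3\ge-2$ and $0\le d_v\le\gamma\le L\le2n$. Apply Theorem~\ref{thm:ES}, with $X_v$ the set of edges from $v$ to earlier vertices. This gives $\var\lambda_2\le\E\sum_vd_v^2$. It is therefore enough to prove that $\sum_vd_v\le84L^3$ for every graph with $\lambda_1>L^2$.

Such a graph has a vertex of degree greater than $L^2$. So it contains a star, not necessarily induced, with $\lceil L^2\rceil$ leaves. Let $U$ be the vertex set of the star, so $|U|\le3L^2$. Let $u$ be the nonnegative unit Perron vector of the star, extended by zero. With $Q=A(G)-\lambda_2I$ we have $u^TQu\ge L-\lambda_2=2$. Let $x$ be a unit vector with $Qx=0$, and put $R=4L^2\ge|U|+|\lambda_2|$.

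Consider a vertex $v\notin U$ with $Rx_v^2\le1/16$. Put $y=x-x_ve_v$, where $e_v$ is the coordinate vector of $v$. Then $y^TQy=-\lambda_2x_v^2$ and $|y^TQu|=|x_v(A(G)u)_v|\le|x_v|\sqrt{|U|}$. For $z=\alpha u+\beta y$ with $(\alpha,\beta)\ne0$,
\[
z^TQz\ge2\alpha^2-2|\alpha\beta x_v|\sqrt{|U|}-|\lambda_2|\beta^2x_v^2\ge\alpha^2-R\beta^2x_v^2 .
\]
Either this is positive, or $|\alpha|\le|\beta|/4$ and hence $\|z\|\ge|\beta|/2>0$. In both cases $z\ne0$ and $z^TQz\ge-4Rx_v^2\|z\|^2$. Thus $u$ and $y$ span a plane of vectors that vanish at $v$, and $d_v\le4Rx_v^2$.

There are at most $|U|+16R\le17R$ other vertices, and each has $d_v\le L$. Hence $\sum_vd_v\le4R+17RL\le84L^3$.
\end{proof}

\section{A block model with bounded second eigenvalue is nearly deterministic}\label{app:struct}

Round each $p_{ij}$ to a nearest element of $\{0,1\}$. A pair of vertices is a \emph{defect} if its adjacency differs from the rounded value. Defects occur independently, with probabilities $\pi_{ij}=\min(p_{ij},1-p_{ij})$.

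\begin{lemma}\label{lem:defect}
For every $T\ge1$ there are an integer $D\ge1$ and a constant $C_1\ge1$ with the following property. Suppose that a stochastic block model satisfies
\begin{equation}\label{eq:model}
\PP(\lambda_2\le T)\ge\tfrac12\qquad\text{and}\qquad p_{kl}\min(n_k,n_l)\ge C_1\ \text{ for some }k,l .
\end{equation}
Then $\pi_{ij}n_j\le C_1n_i^{-1/D}$ for all $i,j$.
\end{lemma}

\begin{proof}
Put $d=\lceil(T+1)^2\rceil$ and choose $D$ with
\begin{equation}\label{eq:D}
\sqrt{D/2}-\tfrac52-T>(\sqrt{d+1}+2)^2 .
\end{equation}
We take $C_1$ large in terms of $d$ and $D$. When $n_i>n_j$, the inequality for $(i,j)$ follows from the one for $(j,i)$. So suppose that it fails for some $i,j$ with $n_i\le n_j$. Then $n_j\ge\sqrt{C_1}$. Choose disjoint sets $W_1\subset V_i$ and $W_2\subset V_j$ of sizes $\lceil n_i/4\rceil$ and $\lceil n_j/4\rceil$, and let $W_3$ consist of all other vertices. Each community $V_m$ has at least $n_m/2-2$ vertices in $W_3$.

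\emph{A star.} A fixed vertex of $V_k\cap W_3$ has a binomial number of neighbours in $V_l\cap W_3$, with mean at least $C_1/2-3$. So with probability at least $0.9$ the set $W_3$ contains a star with $d$ leaves. The nonnegative unit Perron vector $u$ of this star satisfies $u^TAu\ge T+1$.

\emph{A vertex that splits $W_2$.} The numbers $\zeta_v$ of defects between $v\in W_1$ and $W_2$ are independent binomial variables. Their common mean $\nu$ satisfies $C_1n_i^{-1/D}/4\le\nu\le|W_2|/2$, and we may assume $|W_2|\ge2D$. Put $\nu_0=\max(2D,40)$. If $\nu\ge\nu_0$, Chebyshev's inequality gives $\PP(|\zeta_v-\nu|\le\nu/2)\ge0.9$. If $\nu<\nu_0$, then
\[
|W_1|\,\PP(\zeta_v=D)\ge\frac{n_i}4\Big(\frac\nu D\Big)^De^{-2\nu_0}\ge\frac14\Big(\frac{C_1}{4D}\Big)^De^{-2\nu_0}\ge3 .
\]
In both cases, with probability at least $0.9$ some $v\in W_1$ has $D\le\zeta_v\le|W_2|-D$. Then $W_2$ contains a set $X$ of $D$ neighbours of $v$ and a set $Y$ of $D$ non-neighbours of $v$.

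\emph{A second large eigenvalue.} Condition on the edges inside $W_3$ and those between $W_1$ and $W_2$, and choose $u,v,X,Y$ from this information. Put $x=(\one_X-\one_Y)/\sqrt{2D}$. The edges that enter $x^TAx$ and $x^TAu$ have not been revealed. The first quantity has mean $-p_{jj}$ and variance at most $1/2$. The second has mean $0$ and variance at most $1/4$. So with conditional probability at least $1-\frac1{32}-\frac1{16}>0.9$, we have $x^TAx\ge-5$ and $|x^TAu|\le2$. The unit vector $z=(e_v+x)/\sqrt2$ is orthogonal to $u$, and on this event
\[
z^TAz\ge\sqrt{D/2}-\tfrac52,\qquad|z^TAu|\le\sqrt{d+1}+2 .
\]
By \eqref{eq:D}, $A-TI$ is positive definite on the span of $u$ and $z$. Thus $\PP(\lambda_2>T)\ge0.7$, contrary to \eqref{eq:model}.
\end{proof}

\begin{definition}
A graph is \emph{$(K,K',D,\kappa)$-tame} if its vertices can be partitioned into $K'$ classes, at most $K$ of which have more than one vertex, so that its adjacency matrix is $A=ZPZ^T+E$, where:
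\begin{enumerate}
\item[(i)] $Z$ is the $n\times K'$ indicator matrix of the classes and $P$ is a symmetric $\{0,1\}$ matrix;
\item[(ii)] up to a permutation, $E$ is a direct sum of symmetric $\{0,\pm1\}$ matrices of order at most $2D$, with diagonal entries in $\{0,-1\}$;
\item[(iii)] in each class, at most a fraction $\kappa$ of the vertices have a nonzero off-diagonal entry in their row of $E$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:tame}
Let $T,D,C_1$ be as in Lemma~\ref{lem:defect} and let $0<\kappa<1$. There is $C_2=C_2(T,\kappa)$ such that, if $\mu\in\cM_K$ satisfies \eqref{eq:model}, then with probability at least $0.7$ the graph $G_\mu$ is $(K,K',D,\kappa)$-tame for some $K'\le C_2K^{2D+3}$.
\end{lemma}

\begin{proof}
Put $L=C'K^{2D+1}$, with $C'$ large in terms of $T$ and $\kappa$. Call a community, and each of its vertices, big if the community has more than $L$ vertices. We claim that each of the following events has probability at least $0.9$.

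(a) \emph{The graph of defects between big vertices has no component with more than $2D$ vertices.} Otherwise it contains a tree on $2D+1$ vertices. Root this tree at a vertex whose community $V_i$ is smallest. Fix the shape of the tree and the communities of its vertices. By Lemma~\ref{lem:defect}, the expected number of copies is at most $n_i(C_1n_i^{-1/D})^{2D}\le C_1^{2D}/L$. There are at most $(2D+1)^{2D}K^{2D+1}$ choices, so the claim follows.

(b) \emph{In each big community, at most a fraction $\kappa$ of the vertices meet a defect.} The expected fraction is at most $KC_1L^{-1/D}\le C_1C'^{-1/D}/K$. Apply Markov's inequality and a union bound.

(c) \emph{At most $10C_1K^2L$ defects meet a vertex that is not big.} There are at most $KL$ such vertices, and each meets at most $KC_1$ defects in expectation.

Suppose that all three events hold. Let $S$ be the union of those components of the defect graph that contain a vertex that is not big. By (a) and (c), $|S|\le KL+20DC_1K^2L$. Take as classes the single vertices of $S$ and the nonempty sets $V_i\setminus S$. Let $P$ record the actual adjacency between two vertices of $S$, and the rounded probabilities elsewhere. No defect joins $S$ to its complement. So the nonzero off-diagonal entries of $E=A-ZPZ^T$ are exactly the defects outside $S$, and (ii) follows from (a). Every big vertex of $S$ meets a defect, so removing $S$ does not increase the fractions in (b). This gives (iii).
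\end{proof}

\section{Eigenvalues of tame graphs cannot cluster just above a half-integer}\label{app:dioph}

\begin{lemma}\label{lem:dioph}
Let $t=\tau+\frac12$ and $D\ge1$. There are $\kappa,\eta_0\in(0,1)$ and $C_3\ge2$, depending only on $t$ and $D$, with the following property. If $0<\eta\le\eta_0$ and a $(K,K',D,\kappa)$-tame graph has at least $r\ge1$ eigenvalues in $(t,t+\eta]$, then
\[
\ln(1/\eta)\le2^{K/r+2}\,K'\ln(C_3K').
\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $t$ and $D$. Let $n_1\le\dots\le n_{K'}$ now denote the sizes of the classes, and let $M=Z^TZ=\operatorname{diag}(n_i)$.

\emph{Step 1: the resolvent of $E$.} The summands of $E$ come from a finite list. Their eigenvalues are algebraic integers, so none equals $t$. Choose $\eta_0$ so that none lies in $[t,t+\eta_0]$. For $x$ in this interval, $R(x)=(xI-E)^{-1}$ has absolute row sums at most a constant $C_0\ge1$. There is also a constant integer $q_0\ge1$ such that $q_0R(t)$ is an integer matrix.

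Put $\Gamma(x)=Z^TR(x)Z$. A vertex of class $i$ with no off-diagonal entry in $E$ contributes at least $1/(t+2)$ to $\Gamma_{ii}$ and nothing else to row $i$. Any other vertex of the class contributes at most $C_0$ to this row in total absolute value. So if $\kappa$ is small enough,
\begin{equation}\label{eq:dom}
\Gamma_{ii}-\sum_{l\ne i}|\Gamma_{il}|\ge n_i\Big(\frac{1-\kappa}{t+2}-\kappa C_0\Big)\ge\frac{n_i}{t+3},\qquad\Gamma_{ii}\le C_0n_i .
\end{equation}
In particular $\Gamma\succeq M/(t+3)$ and $\Gamma^{-1}\preceq(t+3)M^{-1}$.

\emph{Step 2: reduction to order $K'$.} Put $Y(x)=P-\Gamma(x)^{-1}$. We claim that
\begin{equation}\label{eq:inertia}
n_+(A-xI)=n_+(E-xI)+n_+(Y(x)).
\end{equation}
The space $\R^n$ is the direct sum of $\ker Z^T$ and $\{RZ\Gamma^{-1}y:y\in\R^{K'}\}$. The two summands are orthogonal for both quadratic forms $A-xI$ and $E-xI$. On the first summand the forms agree. On the second they equal $y^TYy$ and $-y^T\Gamma^{-1}y$ respectively, and the latter is negative definite. This proves \eqref{eq:inertia}.

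Write $Y=Y(t)$ and $p=n_+(Y)$. Since $n_+(E-xI)$ is constant on $[t,t+\eta]$, the hypothesis gives $n_+(Y(t+\eta))\le p-r$. Next,
\[
Y(t)-Y(x)=(x-t)\,\Gamma(x)^{-1}Z^TR(x)R(t)Z\,\Gamma(t)^{-1},
\]
and $\|Z\Gamma^{-1}\|^2=\|\Gamma^{-1}M\Gamma^{-1}\|\le(t+3)^2$. So $\|Y-Y(t+\eta)\|\le C\eta$, and
\begin{equation}\label{eq:tiny}
0<\lambda_p(Y)\le\dots\le\lambda_{p-r+1}(Y)\le C\eta .
\end{equation}

\emph{Step 3: sending the largest classes to infinity.} From now on $\Gamma=\Gamma(t)$. For $0\le j\le K'$ let $\Gamma_j$ be its leading $j\times j$ block, and put $Y_j=P-(\Gamma_j^{-1}\oplus0)$. Let $U$ be the upper right block of $\Gamma$ and $\Sigma$ the lower right block of $\Gamma^{-1}$. Block inversion gives
\[
Y_j-Y=W\Sigma W^T\succeq0,\qquad W=\begin{pmatrix}-\Gamma_j^{-1}U\\ I\end{pmatrix}.
\]
A column $w$ of $W$ satisfies $(\Gamma w)_i=0$ for $i\le j$. By \eqref{eq:dom}, $\max_i|w_i|$ is not attained at such an $i$. So the entries of $W$ are at most $1$ in absolute value, and $\|W\|\le K'$. Also $\Sigma\preceq(t+3)\operatorname{diag}(1/n_{j+1},\dots,1/n_{K'})$. With the convention $n_i=\infty$ for $i>K'$, we obtain $\lambda_s(Y_j-Y)\le(t+3)K'^2/n_{j+s}$.

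Put $m_i=\min(n_i,1/\eta)$ for all $i\ge1$. Weyl's inequality and \eqref{eq:tiny} give
\begin{equation}\label{eq:small}
0<\lambda_{p-r+s}(Y_j)\le\lambda_{p-r+1}(Y)+\lambda_s(Y_j-Y)\le\frac{CK'^2}{m_{j+s}}\qquad(1\le s\le r).
\end{equation}

\emph{Step 4: integrality.} The polynomial
\[
\det(q_0\Gamma_j)\det(xI-Y_j)=\det\big((q_0\Gamma_j\oplus I)(xI-P)+(q_0I_j\oplus0)\big)
\]
has integer coefficients. Its lowest nonzero coefficient is therefore at least $1$ in absolute value. So the product of the moduli of the nonzero eigenvalues of $Y_j$ is at least $1/\det(q_0\Gamma_j)$. By Hadamard's inequality and \eqref{eq:dom}, $\det(q_0\Gamma_j)\le(q_0C_0)^jn_1\cdots n_j$. Among these eigenvalues, $r$ obey \eqref{eq:small}, and the others have modulus at most $K'+t+3$. Hence, with $\Omega=(C_3K')^{2K'}$ and $C_3$ large enough,
\begin{equation}\label{eq:rec}
m_{j+1}\cdots m_{j+r}\le\Omega\,n_1\cdots n_j\qquad(0\le j\le K').
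\end{equation}

\emph{Step 5: iteration.} Put $\Pi_j=m_1\cdots m_j$. If $\Pi_j<1/\eta$, then $j\le K'$ and $m_i=n_i$ for $i\le j$. In that case \eqref{eq:rec} gives
\[
\Omega\,\Pi_{j+r}\le(\Omega\,\Pi_j)^2 .
\]
Start at $j_0=\max(K'-K,0)$. The first $j_0$ classes are single vertices, so $\Pi_{j_0}=1$. Let $k$ be least with $\Pi_{j_0+kr}\ge1/\eta$. Since $\Pi_j\ge1/\eta$ for $j>K'$, we have $k\le K/r+1$. Iterating gives $1/\eta\le\Omega^{2^k}$, which is the assertion.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants depend only on $c$ and $\tau$. We take $\eps$ small, and then $n$ large. Put $t=\tau+\frac12$, $\eta=\eps^{1/5}$, and
\[
\theta_1=n\sqrt{3\rho_n/2},\qquad\theta_i=t+\eta+(c-i)\eps\quad(2\le i\le c).
\]
Since $\sqrt n\ll\theta_1\ll n$, every non-increasing vector within $1/2$ of $\bt$ satisfies \eqref{eq:hyp}. Let $G$ be the graph given by Theorem~\ref{thm:inverse} for $\bt$. Its top $c$ eigenvalues are distinct and exceed $\tau$. Also $\lambda_1(G)^2\le2e(G)\le(\theta_1+O(1))^2$, so $\rho(G)\sim3\rho_n/2$.

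Let $\mu\in\cM_K$ and $G'\in\F(\mu)$ satisfy $d_{A_c}(G,G')\le\eps$. We may assume $K\le(c-1)\log_2\log_2(1/\eps)$, since otherwise there is nothing to prove. Below, $\lambda_i=\lambda_i(G_\mu)$.

\emph{The expected spectrum.} We have $\|\sigma_c(G')-\bt\|\le2\eps$. Suppose that $\|\bl(\mu)-\sigma_c(G')\|>2\eps$. Consider the point of the segment $[\sigma_c(G'),\bl(\mu)]$ at distance $2\eps$ from $\sigma_c(G')$. It is non-increasing and within $4\eps$ of $\bt$, so by Theorem~\ref{thm:inverse} it is within $\eps/4$ of some $\sigma_c(H)$. Then $\sigma_c(H)$ is strictly closer to $\bl(\mu)$ than $\sigma_c(G')$ is, contrary to \eqref{eq:near}. Therefore $\|\bl(\mu)-\bt\|\le4\eps$. In particular
\begin{equation}\label{eq:means}
\E\lambda_1\ge\theta_1-1\gg\sqrt n,\qquad|\E\lambda_i-t-\eta|\le(c+4)\eps\quad(2\le i\le c).
\end{equation}

\emph{Concentration.} By \eqref{eq:means} and Theorem~\ref{thm:AKV}, $\E(\lambda_2+2)^7\le C$. For the same reason, the events $\lambda_1\le\sqrt n$ and $(\lambda_2+2)^2\ge\sqrt n$ have probability $o(n^{-3})$, uniformly in $\mu$. Since $\lambda_2-\lambda_3\le\lambda_2+2$, Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality give
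\[
\var\lambda_2\le84\big(\E(\lambda_2+2)^7\big)^{1/2}\big(\E(\lambda_2-\lambda_3)\big)^{1/2}+o(1)\le C\sqrt\eps .
\]
Hence $\PP(|\lambda_2-\E\lambda_2|>\eta/4)\le C\eps^{1/10}$. By Markov's inequality, $\PP(\lambda_2-\lambda_c>\eta/4)\le C\eps^{4/5}$. For small $\eps$ it follows that
\begin{equation}\label{eq:cluster}
\PP(t<\lambda_c\le\lambda_2\le t+2\eta)\ge0.9 .
\end{equation}

\emph{A tame realization.} Take $D$ and $C_1$ from Lemma~\ref{lem:defect} with $T=t+1$, and then $\kappa$ and $\eta_0$ from Lemma~\ref{lem:dioph}. We may assume $2\eta\le\eta_0$. The first condition in \eqref{eq:model} follows from \eqref{eq:cluster}. The second holds for large $n$ by \eqref{eq:means}, because $K$ is bounded and
\[
(\E\lambda_1)^2\le2\,\E\,e(G_\mu)\le\sum_{k,l}p_{kl}n_kn_l\le K^2n\max_{k,l}\,p_{kl}\min(n_k,n_l).
\]
By Lemma~\ref{lem:tame} and \eqref{eq:cluster}, some realization is $(K,K',D,\kappa)$-tame with $K'\le C_2K^{2D+3}$ and has $c-1$ eigenvalues in $(t,t+2\eta]$.

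Apply Lemma~\ref{lem:dioph} with $r=c-1$ and with $2\eta$ in place of $\eta$, and take logarithms. This gives
\[
\log_2\log_2(1/\eps)\le\frac K{c-1}+C\ln(2K).
\]
By our assumption on $K$, $\ln(2K)\le C\ln\ln\ln(1/\eps)$, and the theorem follows.
\end{proof}

\section{Disconnected communities suffice when all the eigenvalues are large}\label{app:large}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Write $\bt=\bar\bl$ and $\gamma=\sqrt{c/\theta_c}$. Let $H$ be the disjoint union of the hosts $H(\emptyset,\theta_i)$, $i\le c$, padded with isolated vertices. By Lemma~\ref{lem:host}, $\|\sigma_c(H)-\bt\|\le4\gamma$.

For $i\le c$ let community $i$ have $d_i+1$ vertices, where $d_i=\lceil\theta_i\rceil$. The remaining vertices form a community with no edges. Let $\xi_i$ be the largest eigenvalue of the random graph on community $i$. By continuity we can choose $p_i=p_{ii}$ so that $\E\xi_i=\theta_i$.

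A graph with $d+1$ vertices and $m$ edges has $\lambda_1^2\le2md/(d+1)$, because its eigenvalues sum to zero and their squares sum to $2m$. Hence $\theta_i^2\le p_id_i^2$, and $1-p_i\le2/d_i$. Resampling a pair $uv$ lowers $\xi_i$ only if it deletes an edge, and then by at most $2x_ux_v$, where $x$ is a nonnegative unit Perron vector. Theorem~\ref{thm:ES} gives
\[
\var\xi_i\le(1-p_i)\,\E\sum_{u<v}4x_u^2x_v^2\le4/\theta_c .
\]

Let $\Delta$ be the largest number of non-neighbours that a vertex of the first $c$ communities has in its own community. Each of these numbers is binomial with mean at most $2$. So $\E e^{\Delta}\le ne^{2(e-1)}\le32n$, and $\E(\Delta-\theta_c)_+\le32ne^{-\theta_c}\le32/n$. By interlacing, all eigenvalues of $G_\mu$ other than the $\xi_i$ are at most $\Delta$. If $\xi_{(1)}\ge\dots\ge\xi_{(c)}$ are the sorted $\xi_i$, it follows that
\[
|\lambda_i(G_\mu)-\theta_i|\le|\xi_{(i)}-\theta_i|+(\Delta-\theta_c)_+\qquad(i\le c).
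\]
Since $n\ge\theta_c\ge100$, we get $\|\bl(\mu)-\bt\|\le2\gamma+32\sqrt c/n\le6\gamma$.

Comparison with $H$ in \eqref{eq:near} gives $\|\sigma_c(G_N^*)-\bt\|\le4\gamma$, and $\|\sigma_c(G)-\bl(\mu)\|\le10\gamma$ for $G\in\F(\mu)$. Adding the three bounds gives $d_{A_c}(G_N^*,G)\le20\gamma$.
\end{proof}

\end{document}
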